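\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{\bf Smale--Williams Attractor in the Dynamics of Two Alternately Fading Neurooscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study three generalized Hutchinson equations with a large parameter, which describe a master neuron and two slaves. The master excites one slave and inhibits the other, so that they fade in turn. The slaves excite each other with a delay. The nonlinearities are smooth, strictly monotone, saturating functions of any prescribed shape, except that each slave must act on itself and on its partner through the same shape. For every integer $m\ge2$ we find an open set of coefficients and delays on which, for all sufficiently large values of the parameter, the period map has a uniformly hyperbolic attractor conjugate to the $m$-adic solenoid. The proof is analytic and uses no computer assistance. We also show that a single slave with strictly monotone feedback has no such attractor under any periodic input.
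\end{abstract}

\noindent\textbf{Keywords:} delay differential equation, generalized Hutchinson equation, fading neurooscillator, large parameter, hyperbolic attractor, Smale--Williams solenoid.

\section{Introduction}

The generalized Hutchinson equation $\dot u=\lambda f(u(t-1))u$, $\lambda\gg1$, is a phenomenological model of a spiking neuron. It has a stable relaxation cycle \cite{KMR}, and networks of such neurons have many stable periodic regimes \cite{GKR}. Preobrazhenskaia and Zelenova \cite{PZ} asked what new behavior a simple connection between neurons can create. They let one neuron, the master, drive a slave
\begin{equation}\label{one}
\dot v=\lambda\big(f(v(t-h))+g(u(t))\big)v .
\end{equation}
Starting from the relay model \cite{Zel}, they constructed a fading mode, in which the slave produces a train of spikes and then falls silent. We show that two slaves that fade in turn can produce uniformly hyperbolic chaos.

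The Smale--Williams solenoid \cite{Smale,Williams} is the basic example of a uniformly hyperbolic strange attractor. Such an attractor attracts an open set of solutions and survives all small changes of the parameters. The chaotic sets obtained for delay equations from homoclinic orbits \cite{HL,LW} need not attract. The strange attractors of rank-one theory are obtained on parameter sets of positive measure and compete with stable periodic regimes; see, for example, \cite{OS}.

Uniformly hyperbolic attractors are hard to find in concrete equations. Turaev and Shilnikov \cite{TS} showed that a solenoid can be born when a saddle-node cycle disappears. A geometric scenario for neuron models was proposed in \cite{BBM}. Kuznetsov \cite{K05} introduced the principle that we use: two oscillators are excited alternately and pass their phase to each other, and the phase is multiplied by an integer on each round. Wilczak \cite{Wil} gave a computer-assisted proof of hyperbolicity for Kuznetsov's ordinary differential equations. Versions for relaxation oscillators \cite{DKK} and for a modified logistic delay equation \cite{AK} have been studied numerically; see also the survey \cite{K11}. We know of no earlier proof for a delay model with prescribed monotone nonlinearities.

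Our aim is to give such a proof for Hutchinson neurons. It is the subject of Theorem~\ref{main}. The difficulty is that a train of spikes gains or loses a spike only through a tangency with the threshold. Tangencies normally create folds in the phase map, and folds destroy hyperbolicity. We choose the parameters so that the tangencies at the beginning of a train are forgotten, while those at its end change the derivative of the phase map with a favorable sign. Theorem~\ref{single} shows that the second slave is necessary.

\section{Formulation of the problem}

By a \emph{profile} we mean a function $S\in C^\infty[0,\infty)$ such that
$$
S(0)=0,\quad S(+\infty)=1,\quad S'(u)>0\ \ (u>0),\quad S'(u),\ uS''(u)=O(u^{-2})\ \ (u\to+\infty).
$$
For example, $S(u)=u/(1+u)$ gives rational nonlinearities of the kind used in \cite{PZ}. Fix five profiles $S_0,\dots,S_4$. Throughout, $i\in\{1,2\}$ and $j=3-i$. Consider the system
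\begin{equation}\label{sys}
\begin{aligned}
\dot u&=\lambda\big[1-(1+\alpha)S_0(u(t-L))\big]u,\\
\dot v_i&=\lambda\big[1-(1+\beta_i)S_i(v_i(t-h_i))+b_iS_j(v_j(t-\tau_i))+g_i(u(t))\big]v_i,
\end{aligned}
\end{equation}
where $g_i=g_i^0+(g_i^\infty-g_i^0)S_{i+2}$. Apart from $\lambda$, its parameters form the vector
$$
\mathbf p=(\alpha,L,\beta_i,b_i,g_i^0,g_i^\infty,h_i,\tau_i)\in\R^{14}.
$$
We substitute $u=e^{2\lambda x_0}$, $v_i=e^{2\lambda x_i}$ and put $\sigma_k(s)=S_k(e^{2s})$. Each $\sigma_k$ increases from $0$ to $1$, and $0<\sigma_k'(s)\le Ce^{-2|s|}$.

We use the following result of \cite{KMR}, written after a rescaling. For $0<a<b$ and large $\lambda$, the equation
\begin{equation}\label{free}
\dot z=a-b\,\sigma_k(\lambda z(t-h))
\end{equation}
has an exponentially orbitally stable cycle. As $\lambda\to\infty$, this cycle and its period converge to the relay cycle and the period described in Section~\ref{s:free}. The required size of $\lambda$ is locally uniform in $a,b,h$. Indeed, the cycle is the fixed point of a return map on initial functions bounded above by a negative constant, and such functions enter \eqref{free} only through exponentially small terms.

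Put the master on this cycle. Denote its period by $P$, and let $x_0$ cross zero upwards at $t=0$. The slaves then form a $P$-periodic system. The delays $\tau_i$ will be much longer than $h_1,h_2$, so we take the phase space
$$
\mathcal E=C[-1-\tau_2,-1]\times C[-1-\tau_1,-1].
$$
Let $\Pi:\mathcal E\to\mathcal E$ be the shift by time $P$ along the solutions $(x_1,x_2)$. This is a $C^1$ map.

The $m$-adic solenoid is the space
$$
\Sigma_m=\{(\phi_n)_{n\ge0}:\ \phi_n\in\R/\Z,\ m\phi_{n+1}=\phi_n\}
$$
with the homeomorphism $(\phi_n)\mapsto(m\phi_n)$. A compact set $\mathcal A=\Pi(\mathcal A)$ is called a \emph{Smale--Williams attractor of degree $m$} if the following conditions hold.
\begin{enumerate}
\item[(i)] $\mathcal A$ uniformly attracts one of its neighborhoods in the phase space.
\item[(ii)] $\Pi|_{\mathcal A}$ is topologically conjugate to this homeomorphism of $\Sigma_m$.
\item[(iii)] Over $\mathcal A$ there is a continuous splitting $E^u\oplus E^s$ of the phase space with $\dim E^u=1$, $D\Pi\,E^u=E^u$ and $D\Pi\,E^s\subset E^s$. The maps $D\Pi^n$ expand $E^u$ and contract $E^s$ at uniform exponential rates.
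\end{enumerate}

\section{Main result}

Fix an integer $m\ge2$ and a small number $\mu>0$. Put $\eps=\mu^2$ and
$$
a_1=\gamma_1=\tfrac12+\eps,\qquad a_2=\frac1{4m-2+(8m-2)\mu}<\frac16,\qquad\gamma_2=\eps .
$$
We choose
\begin{equation}\label{par}
\begin{gathered}
\alpha=\beta_i=b_i=1,\qquad h_1=1+2\mu,\qquad h_2=1,\\
g_1^0=-1-2\gamma_1,\quad g_1^\infty=2a_1-1,\qquad g_2^0=2a_2-1,\quad g_2^\infty=-1-2\gamma_2 .
\end{gathered}
\end{equation}
With $A_i(t)=(1+g_i(u(t)))/2$, the slave equations become
\begin{equation}\label{smooth}
\dot x_i=A_i(t)+\tfrac12\sigma_j(\lambda x_j(t-\tau_i))-\sigma_i(\lambda x_i(t-h_i)).
\end{equation}
Let $H$ be the Heaviside function and $D=2L$. As $\lambda\to\infty$, we have $P\to2D$, and \eqref{smooth} turns into the relay system
\begin{equation}\label{relay}
\dot x_i=A_i^*(t)+\tfrac12H(x_j(t-\tau_i))-H(x_i(t-h_i)),
\end{equation}
where $(A_1^*,A_2^*)$ is $2D$-periodic, equals $(a_1,-\gamma_2)$ on $(0,D)$, and equals $(-\gamma_1,a_2)$ on $(D,2D)$.

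\begin{theorem}\label{main}
Fix the profiles $S_0,\dots,S_4$ and an integer $m\ge2$. Let the parameters be given by \eqref{par}, with $\mu$ sufficiently small. Then for every sufficiently large $L$ there are delays $\tau_1,\tau_2$, a neighborhood $\Omega\subset\R^{14}$ of the resulting parameter vector, and a number $\lambda_0$ with the following property. For all $\mathbf p\in\Omega$ and all $\lambda>\lambda_0$, the map $\Pi$ has a Smale--Williams attractor of degree $m$.

On this attractor the slaves fade in turn: modulo $P$, we have $v_2<e^{-\lambda}$ on $[L/2,L]$ and $v_1<e^{-\lambda}$ on $[3L,4L]$.
\end{theorem}

The set $\Omega$ does not depend on $\lambda$. On the attractor, every orbit has a positive Lyapunov exponent, and the topological entropy of $\Pi$ is $\ln m$. Since the cycle of the master is exponentially orbitally stable, the same set is a hyperbolic attractor of a Poincar\'e map of the full autonomous system \eqref{sys}.

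\begin{theorem}\label{single}
Let $f\in C^1(0,\infty)$, $f'<0$, let $\lambda,h>0$, and let $I$ be continuous and periodic. Then the period map of $\dot v=\lambda(f(v(t-h))+I(t))v$ on positive initial functions has no Smale--Williams attractor. In particular, this applies to \eqref{one} with $f'<0$ and a periodic master.
\end{theorem}

The proof of Theorem~\ref{main} follows one round of the phase. A slave rises from the faded state, locks to the train of its partner, and keeps the acquired phase after the partner has faded. The first slave answers each input spike with $m$ spikes, and the second answers with one. In Sections~\ref{s:free}--\ref{s:period} we show that in the relay system this produces an expanding circle map of degree $m$. In Section~\ref{s:smooth} we estimate the derivative of $\Pi$ uniformly in $\lambda$, including at the tangencies. Section~\ref{s:end} derives the attractor from these estimates.

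\section{Proof of Theorem \ref{main}}

In Sections~\ref{s:free}--\ref{s:circle}, the symbol $O(\cdot)$ refers to $\mu\to0$ with $m$ fixed.

\subsection{The free cycle and the last spike}\label{s:free}

Consider one relay neuron with a piecewise constant input:
\begin{equation}\label{z}
\dot z=B(t)-H(z(t-h)).
\end{equation}
A maximal interval on which $z>0$ is a \emph{spike}, and one on which $z<0$ is a \emph{gap}. Put
\begin{equation}\label{Z}
Z(t)=z(t)-\int_{t-h}^tH(z(s))\,ds,\qquad\text{so that}\qquad \dot Z=B-H(z).
\end{equation}
A gap longer than $h$ ends when $Z$ rises to $0$. A spike longer than $h$ ends when $Z$ falls to $-h$.

For $B\equiv a\in(0,1)$ we obtain the \emph{free cycle} $Y$. Its spike length, gap length and period are
$$
p=\frac h{1-a},\qquad q=\frac ha,\qquad T=p+q .
$$
We let a spike of $Y$ begin at $t=0$, so the phase is the time elapsed since the beginning of a spike. A solution joins the free cycle at any zero that is preceded by an interval of constant sign of length $h$. The objects corresponding to $(a_i,h_i)$ are denoted by $Y_i,p_i,q_i,T_i$.

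Suppose that a solution on the free cycle has phase $s\in[0,T]$ at $t=0$, and that $B$ then drops from $a$ to $-\gamma<0$. If $s<p$, then $z(t)=as-\gamma t-(t+s-h)_+$ from $t=0$ to the end of the spike. The last spike therefore has length
\begin{equation}\label{W}
W(s)=\min\Big\{\frac{a+\gamma}{\gamma}\,s,\ \ p-\kappa(p-s),\ \ p\Big\},\qquad\kappa=\frac{a+\gamma}{1+\gamma}.
\end{equation}
The first expression applies when $W\le h$, and the second when $h\le W<p$. We write $W_i,\kappa_i$ in the case $(a,\gamma,h)=(a_i,\gamma_i,h_i)$.

A solution of \eqref{z} is \emph{settled} on an interval if each of its zeros there is more than $h$ away from the other zeros and is not a jump point of $B$. Then $\dot z$ is constant near each such zero, and we call $1-1/|\dot z|$ the \emph{multiplier} of the zero. The two multipliers of a free spike have product $1$.

\subsection{Locking to a train of spikes}\label{s:lock}

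\begin{lemma}\label{lock1}
Let $B$ be periodic, equal to $a=\frac12-\eps$ on \emph{runs} of length $R$ and to $-\eps$ on \emph{pauses} of length $Q$. Let $p,q,T$ correspond to $(a,h)$, and suppose that
$$
1\le h<Q\le3,\qquad R=(n-1)T+p+\rho,\qquad n\in\mathbb N,\qquad\mu\le\rho\le5\mu .
$$
For small $\mu$, equation \eqref{z} has a periodic solution with $n$ spikes per period. The last of them begins $\rho+O(\eps)$ before the start of the pause and ends $h-\rho/2+O(\eps)$ after it.

Let $z$ be any solution that has constant sign on $[t_0-h,t_0)$ and vanishes at $t_0$. Then $z$ converges to the periodic solution exponentially, uniformly in $t_0$. After a bounded time it is settled, and the product of its multipliers over a period is $O(\eps)$.
\end{lemma}

\begin{proof}
Suppose that $z$ is on the free cycle, with phase $s\in(0,T]$, when a pause begins at $t=0$. Put $r=-Z(Q)/a$. If $s<p$, the current spike ends at $W(s)-s\le h<Q$, where $\gamma=\eps$ in \eqref{W}. Hence
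$$
r=T-s+\frac{\eps Q}a\quad(s\ge p),\qquad r=\frac{W(s)-as+\eps Q}a\quad(s<p).
$$
After its last spike, $z$ decreases for a time $h$. For a spike longer than $h$ this is clear. For a shorter one it holds because the delayed term switches on at $h-s<Q$, before the pause is over. So if $r<R$, the next spike begins at time $Q+r$ and puts $z$ back on the free cycle.

By \eqref{W}, we have $0\le W-as\le h$ for $s<p$, and $W-as=h-\eps(W-s)$ for $2\eps h\le s<p$. Thus in all cases
\begin{equation}\label{r}
0<r\le q+O(\eps).
\end{equation}
This argument applies to the first pause after $t_0$ if $t_0$ lies in a run or at its end. Otherwise $t_0$ is a downward zero in a pause, $Z(t_0)=-h$, and \eqref{r} holds at the end of that pause.

Since $q-p=O(\eps)$, inequality \eqref{r} gives $r<R$. The phase at the start of the next pause is $s'=p+\rho-r\ge\mu/2$. If $s'\ge p$, the following value of $r$ is at least $q-5\mu>\rho$, so the following phase lies in $[\mu/2,p)$. On this interval the map $s\mapsto s'$ is affine with slope $O(\eps)$, and its values are $\rho+O(\eps)$. This proves the existence of the periodic solution and the convergence.

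For $s=\rho+O(\eps)$, the last spike has length $h+\rho/2+O(\eps)>h$. It begins inside a run and ends inside a pause, so the solution is settled. Its two multipliers are $1-1/a$ and $\eps/(1+\eps)$, and the other spikes are free.
\end{proof}

We apply the lemma in two situations.

1. Let $\dot x_1=a_1+\frac12H(Y_2(t))-H(x_1(t-h_1))$. Then $z=-x_1$ satisfies the assumptions with $h=h_1$, $R=q_2$, $Q=p_2$, $n=m$ and $\rho=2\mu+O(\eps)$. We obtain a $T_2$-periodic solution $X_1$ with $m$ spikes per period. It is negative on $[0,l_1)$ and positive on $(l_1,p_2]$, where $l_1=1+\mu+O(\eps)$.

2. Let $\dot x_2=-\eps+\frac12H(Y_1(t))-H(x_2(t-1))$. Then $z=x_2$ satisfies the assumptions with $h=1$, $R=p_1$, $Q=q_1$, $n=1$ and $\rho=4\mu+O(\eps)$.

The next lemma describes what happens in the second situation when the master releases $x_2$.

\begin{lemma}\label{lock2}
Let $\dot x_2=A(t)+\frac12H(Y_1(t))-H(x_2(t-1))$, where $A$ jumps from $-\eps$ to $a_2$ at some moment after the bounded transient of Lemma~\ref{lock1}. Then $x_2$ converges exponentially to a $T_1$-periodic solution $X_2$ with one spike per period, uniformly in the moment of the jump. This solution is negative on $[0,l_2)$ and positive on $(l_2,p_1]$, where
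\begin{equation}\label{l2}
p_1-l_2=6a_2-8a_2^2+O(\mu)\le\tfrac79+O(\mu).
\end{equation}
After a bounded time $x_2$ is settled, and the product of its multipliers over a period lies in $(0,1/5)$.
\end{lemma}

\begin{proof}
Note that $p_1,q_1=2+4\mu+O(\eps)$ and $-\eps\le A<1/6$. Suppose that, when an input spike begins, $x_2$ is in a gap that follows a spike longer than $1$, and that $e=-Z$ lies in $[0.6,1+3\eps]$. This is true before the jump. We show that it stays true.

The total input is less than $1$, so the gap is longer than $1$. It ends after a further time $l\in[0.9,2+O(\eps)]$, at least $3\mu$ before the end of the input spike. The new spike therefore reaches a height of at least $\mu$, and a slope $-\eps$ cannot end it before the delayed term switches on. So it is longer than $1$. During the rest of the input spike, $Z$ falls by less than $0.7$. It reaches $-1$ within a further time $1.2<q_1$. The next value of $e$ lies in $[1-a_2q_1,1+\eps q_1]\subset[0.6,1+3\eps]$, as required.

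Once $A\equiv a_2$, we have $e=(a_2+\frac12)l$, and the next value is
$$
e'=1-a_2q_1+\frac{a_2}{1-a_2}\Big(1-\big(\tfrac12-a_2\big)(p_1-l)\Big).
$$
This map is affine with slope $\frac{a_2(1/2-a_2)}{(1-a_2)(1/2+a_2)}\in(0,1/5)$, which is also the product of the two multipliers. Its fixed point gives \eqref{l2}.
\end{proof}

In both cases we have obtained the inequalities
\begin{equation}\label{lat}
h_j<l_i<p_j .
\end{equation}
They say that a \emph{receiver} $x_i$ begins its spike during the spike of the \emph{sender} $x_j$, but more than one self-delay of the sender after that spike began.

\subsection{The circle map}\label{s:circle}

Suppose that the master switches the sender off at $t=0$, when its phase is $s\in[0,T_j]$. We ignore the shift by $\tau_i$ for the moment. The last input spike begins at $t=-s$ and has length $W=W_j(s)$. Let the receiver follow $X_i$ up to $t=-s$, so that $Z(-s)=-(a_i+\frac12)l_i$.

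We apply \eqref{Z}. If $W\le l_i$, the next spike of the receiver is free and begins at $-s+l_i+(l_i-W)/(2a_i)$. If $W\ge l_i$, it begins at $-s+l_i$ and has length $p_i+(W-l_i)/(2(1-a_i))$. In both cases the receiver joins its free cycle, with phase $t+\Phi_i(s)$, where
\begin{equation}\label{Phi}
\Phi_i(s)=s-l_i-\frac{(l_i-W_j(s))_+}{2a_i}-\frac{(W_j(s)-l_i)_+}{2(1-a_i)} .
\end{equation}
The values $s=0$ and $s=T_j$ describe the same input, with the spikes of the receiver counted from consecutive periods of $X_i$. Hence $\Phi_i$ is a continuous map $\R/T_j\Z\to\R/T_i\Z$. Its degree is $m$ for $i=1$ and $1$ for $i=2$.

By \eqref{lat}, the equation $W_j(s_i)=l_i$ has the solution $s_i=p_j-(p_j-l_i)/\kappa_j\in(0,p_j)$. Define a positive, lower semicontinuous function on $\R/T_j\Z$ by
\begin{equation}\label{Lam}
\Lambda_i(s)=\begin{cases}
1+\dfrac{\kappa_j}{2a_i},&0<s<s_i,\\[8pt]
1-\dfrac{\kappa_j}{2(1-a_i)},&s_i\le s\le p_j,\\[8pt]
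1,&p_j<s\le T_j .
\end{cases}
\end{equation}
It is a lower bound for the slope of $\Phi_i$, and it equals this slope on the last two arcs. For constants $\chi_1,\chi_2$, put
$$
\Psi_i=\Phi_i+\chi_i,\qquad\Psi=\Psi_2\circ\Psi_1,\qquad\Lambda=\Lambda_1\cdot(\Lambda_2\circ\Psi_1).
$$
The map $\Psi$ of $\R/T_2\Z$ has degree $m$.

\begin{lemma}\label{expand}
For small $\mu$ there are constants $\chi_1,\chi_2$, a number $\varrho>1$, and positive continuous functions $\tilde\Lambda<\Lambda$ and $w$ such that $\tilde\Lambda\cdot(w\circ\Psi)\ge\varrho\,w$.
\end{lemma}

\begin{proof}
Divide $\R/T_1\Z$ into the arcs $J_+=(0,s_2)$, $J_-=[s_2,p_1]$ and $J_0=(p_1,T_1]$. We have $\kappa_1=\frac23+O(\mu)$ and $\kappa_2=a_2+O(\mu)$. Together with \eqref{l2} this gives, up to $O(\mu)$,
$$
\Lambda_1\ge\tfrac56,\qquad\Lambda_2|_{J_+}\ge3,\qquad\Lambda_2|_{J_-}\ge\tfrac35,\qquad s_2\ge\tfrac56,\qquad|\Phi_2(J_-)|\le\tfrac79,\qquad|J_0|=2 .
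$$
The arc $\Phi_2(J_-\cup J_0)$ is shorter than $3$, and the arc $(p_2,T_2)$ has length $q_2>6$. Choose $\chi_2$ so that $\Psi_2(J_-\cup J_0)\subset(p_2,T_2)$. On this last arc $\Phi_1$ has slope $1$ and $\Lambda_1=1$. So we can choose $\chi_1$ such that $\hat\Psi=\Psi_1\circ\Psi_2$ acts on $J_0$ as $s\mapsto s+\frac45$.

Since $\frac79<\frac45<\frac56$, the map $\hat\Psi$ sends $J_-$ into $J_0$, and every orbit leaves $J_0$ for $J_+$ within three steps. Every orbit of $\hat\Psi$ therefore splits into blocks of length at most five. Each block ends in $J_+$ and meets $J_-$ at most once. The function $\Lambda_2\cdot(\Lambda_1\circ\Psi_2)$ exceeds $2.4$ on $J_+$, exceeds $1/2$ on $J_-$, and equals $1$ on $J_0$. Its product over a block exceeds $1.2$.

Consequently, there is $n_0$ such that $\prod_{n<n_0}\Lambda(\Psi^n\theta)>2$ for all $\theta$. The function $\Lambda$ is an increasing limit of smaller positive continuous functions. By compactness, one of them, $\tilde\Lambda$, satisfies the same inequality. It remains to put
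$$
\varrho=2^{1/n_0},\qquad w=\sum_{n=0}^{n_0-1}\varrho^{-n}\prod_{k<n}\tilde\Lambda\circ\Psi^k .\qedhere
$$
\end{proof}

From now on $\mu$ and $\chi_1,\chi_2$ are fixed. The positive constants $C,c$ and the constants in $O(\cdot)$ may depend on $m$, $\mu$ and the profiles. They do not depend on $L$, $\lambda$ or the initial data.

\subsection{The relay system over one period of the master}\label{s:period}

Put
$$
\bar a=a_1+\frac{a_2}2<0.6,\qquad\nu=\frac{2(a_2-\eps)-3\bar a\eps}{3a_1},
$$
so that $\nu$ is close to $4a_2/3$. Choose the delays so that
\begin{equation}\label{tau}
\tau_1=(1-\nu)D+O(1),\qquad\tau_2=a_2D+O(1),\qquad D-\tau_i\equiv\chi_i\pmod{T_i}.
\end{equation}
Then $\tau_1>0.75D$, and $\tau_1+\tau_2$ is close to $(1-a_2/3)D>0.94D$. Consider initial functions
\begin{equation}\label{init}
x_2=Y_2(t+\theta),\qquad x_1=\varphi\le-1,\quad\varphi(-1)=-\bar a(\tau_1-d),\quad\tfrac12\eps D\le d\le\tfrac32\eps D .
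\end{equation}
All slopes in \eqref{relay} have modulus at least $\eps$. The method of steps therefore gives a unique solution, which has finitely many zeros on bounded intervals.

\begin{lemma}\label{period}
For large $L$, the shift by time $2D$ along \eqref{relay} takes \eqref{init} to functions of the same form, with $\varphi'<-1$ and
$$
\theta'=\Psi(\theta)+O(e^{-cL}),\qquad d'=\tfrac14d+\tfrac34\eps D+O(1).
$$
Both components are settled outside a bounded number of windows of bounded length.
\end{lemma}

\begin{proof}
We go through the period in order. Each stage below has length at least $cL$.

1. The neuron $x_2$ is free until $t=0$ and then emits its last spike. Meanwhile $x_1(t)=\varphi(-1)+\bar at+O(1)$, so the first zero of $x_1$ is $t_1=\tau_1-d+O(1)$. By Lemma~\ref{lock1}, the neuron $x_1$ is within $O(e^{-cL})$ of a shift of $X_1$ when the last input spike arrives, at time $\tau_1+O(1)$.

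2. The neuron $x_2$ receives nothing before $t_1+\tau_2$, and it stays negative until then. Hence $x_1$ receives nothing between $\tau_1+O(1)$ and $t_1+\tau_2+\tau_1>3D/2$. It is free until $t=D$. By \eqref{Phi} and \eqref{tau}, its phase at that moment is $\Psi_1(\theta)+O(e^{-cL})$. It then emits its last spike and decreases until $t=2D$. By \eqref{Z},
\begin{equation}\label{area}
\int_0^tH(x_1)\,ds=\bar ad+a_1(t-\tau_1)+O(1),\qquad\tau_1\le t\le D .
\end{equation}

3. Until $x_2$ returns to zero, it equals $-\eps t+\frac12\int_0^{t-\tau_2}H(x_1)\,ds+O(1)$. On $[t_1+\tau_2,\tau_1+\tau_2]$ this expression lies between $-\eps D$ and $-0.4\eps D$. Afterwards it grows at the mean rate $\frac14-\frac\eps2$. So $x_2$ returns to zero at a time $t_2$ with
$$
\eps D\le t_2-\tau_1-\tau_2\le5\eps D,\qquad D-t_2\ge a_2D/4 .
$$
From $t_2$ on it hears only the free train of $x_1$. Lemma~\ref{lock1} applies on $[t_2,D]$, and Lemma~\ref{lock2} applies from $D$ until the last input spike arrives, at time $D+\tau_2+O(1)$.

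4. After that $x_2$ is free until $t=2D$, when its phase is $\Psi(\theta)+O(e^{-cL})$. This stage contains the interval $[2D-1-\tau_1,2D-1]$. By \eqref{Z} and \eqref{area},
$$
x_1(2D-1)=-a_1D+\frac12\Big[-\eps D+a_2(D-\tau_1)+\frac12\big(\bar ad+a_1(D-\tau_1)\big)\Big]+O(1).
$$
Equating this to $-\bar a(\tau_1-d')$ gives
$$
\bar a\big(d'-\tfrac14d\big)=D\big[\tfrac12(a_2-\eps)-\tfrac34a_1\nu\big]+O(1)=\tfrac34\bar a\eps D+O(1).
$$

The exceptional windows surround $t_1,\tau_1,D$ for $x_1$, and $0,t_2,D,D+\tau_2$ for $x_2$.
\end{proof}

\subsection{Estimates for the smooth system}\label{s:smooth}

Let $Y_\lambda$ be the cycle of the second slave in the absence of all input, that is, with $g_2=g_2^0$ and no signal from $v_1$. Let $T_\lambda$ be its period. Then $Y_\lambda\to Y_2$ and $T_\lambda\to T_2$. We identify $\mathbb T=\R/T_\lambda\Z$ with $\R/T_2\Z$ by a linear rescaling.

Let $\mathcal B\subset\mathcal E$ consist of the pairs $(\varphi,\psi)$ such that $\varphi$ satisfies \eqref{init}, $\operatorname{Lip}\varphi\le3$, and $\|\psi\|,\operatorname{Lip}\psi\le\lambda^{-2}$. This set is compact and convex. Put
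$$
\iota(\theta,\varphi,\psi)=(\varphi,\ Y_\lambda(\cdot+\theta)+\psi).
$$
The first Fourier coefficient of the triangular wave $Y_2$ is nonzero. Hence the argument of $\int_{-1-T_\lambda}^{-1}x_2(t)e^{-2\pi\sqrt{-1}\,t/T_\lambda}dt$, suitably normalized, defines a smooth function $\vartheta(x_2)\in\mathbb T$ near the cycle. It satisfies $\vartheta(Y_\lambda(\cdot+\theta))=\theta$, and its derivative is bounded uniformly in $\lambda$. Put
$$
\jmath(x_1,x_2)=\big(\vartheta(x_2),\ x_1,\ x_2-Y_\lambda(\cdot+\vartheta(x_2))\big),\qquad F=\jmath\circ\Pi\circ\iota .
$$
Then $\iota\circ\jmath$ is the identity. We write $z=(\varphi,\psi)$ and $F(\theta,z)=(\theta',z')$, and we use the norm $\|z\|=\|\varphi\|+N\|\psi\|$.

\begin{theorem}\label{est}
There is a constant $C$ with the following property. Given $\delta>0$, for every sufficiently large $L$ there are $N$, $\lambda_0$ and a neighborhood $\Omega$ of the parameters \eqref{par}, \eqref{tau} such that, for $\mathbf p\in\Omega$ and $\lambda>\lambda_0$, the map $F$ sends $\mathbb T\times\mathcal B$ into itself, with strict inequalities in the definition of $\mathcal B$, and
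$$
|\theta'-\Psi(\theta)|<\delta,\quad\partial_\theta\theta'>\tilde\Lambda(\theta),\quad\|\partial_z\theta'\|\le\delta,\quad\|\partial_\theta z'\|\le C,\quad\|\partial_zz'\|\le\tfrac12 .
$$
\end{theorem}

\begin{proof}
Fix $L$. It suffices to prove the estimates along an arbitrary sequence in which $\lambda\to\infty$, the parameters tend to \eqref{par}, \eqref{tau}, and the initial points in $\mathbb T\times\mathcal B$ converge. The symbol $o(1)$ refers to this sequence. Deviations of the coefficients from \eqref{smooth} contribute only $o(1)$, and we omit them from the formulas. The sign $\approx$ means equality up to $O(e^{-cL})+o(1)$.

\medskip
1. \emph{Convergence and invariance.} Let $x^*$ be the relay solution with the limiting initial data. It has finitely many zeros, so the method of steps and dominated convergence give $x\to x^*$ uniformly over one period. Near each zero on a settled stage, $\dot x_i\to\dot x_i^*$ uniformly.

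Take an upward zero of $x_2$ near the beginning of its new free stage. Near this zero, both $\dot x_2$ and the derivative of the corresponding shift of $Y_\lambda$ differ from the same constant by an amount exponentially small in $\lambda$. On the rest of the preceding interval of length $h_2$, both functions are negative and bounded away from zero. Their delayed terms therefore differ by an exponentially small amount, and each further step of length $h_2$ multiplies the error by at most $C\lambda$. So $\psi'$ is exponentially small in $C^1$. Together with Lemma~\ref{period}, this proves the invariance and the first estimate.

\medskip
2. \emph{A bound at the tangencies.} Put $k_i(t)=\lambda\sigma_i'(\lambda x_i(t))>0$. We claim that
\begin{equation}\label{k}
\int_t^{t+1}k_i\,ds\le C\qquad\text{throughout the period.}
\end{equation}
Choose $R$ so that $|\sigma_k(s)-H(s)|<\eps/10$ for $|s|\ge R$ and all $k$. Call a function $y$ \emph{$K$-thin} on an interval if the set $\{|\lambda y|\le R\}$ is covered there by $K$ intervals of total length at most $K/\lambda$.

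Suppose that $x_0(t)$, $x_j(t-\tau_i)$ and $x_i(t-h_i)$ are $K$-thin on an interval. Then $|\dot x_i|\ge\eps/2$ outside $3K$ subintervals of total length at most $3K/\lambda$. On each of the at most $3K+1$ remaining pieces, $x_i$ is monotone and $\int k_i\le2/\eps$. On the exceptional subintervals, $\int k_i\le3K\sup\sigma_i'$. So on this interval $x_i$ is $K'$-thin and $\int k_i\le K'$, where $K'$ depends only on $K$.

On unit intervals of the settled stages and of the initial functions, thinness and \eqref{k} follow from Step~1. The same holds for the master. We cross the windows of Lemma~\ref{period} in chronological order, in steps of length $1/2$. The number of steps does not depend on $L$, which proves \eqref{k}.

\medskip
3. \emph{The variational equations.} They are
\begin{equation}\label{var}
\dot y_i=-(k_iy_i)(t-h_i)+\tfrac12(k_jy_j)(t-\tau_i).
\end{equation}
By \eqref{k}, solutions with initial norm at most $1$ are bounded over a period by a constant $C(L)$. For a constant $\Theta$, the functions $\zeta_i=y_i-\Theta\dot x_i$ satisfy
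\begin{equation}\label{zeta}
\dot\zeta_i=-(k_i\zeta_i)(t-h_i)+\big[\tfrac12(k_j\zeta_j)(t-\tau_i)-\Theta\dot A_i(t)\big].
\end{equation}
We call the bracket the forcing. The integral of $|\dot A_i|$ is $O(1)$ near $t=0$ and $t=D$, and $o(1)$ elsewhere. We use three rules.

(a) On an interval of bounded length, $|\zeta_i|$ is at most $C$ times the sum of its supremum over the preceding interval of length $h_i$ and the $L^1$ norm of the forcing. This follows from \eqref{k}.

(b) Suppose that $x_i^*$ is settled and the forcing is $o(1)$ in $L^1$. Near a zero $t_0$ we have $\int k_i\to1/|\dot x_i^*(t_0)|$, while $k_i=o(1)$ away from the zeros. Hence $\zeta_i$ is constant up to $o(1)$, except near the points $t_0+h_i$. There it is multiplied by the multiplier of $t_0$, and the transition is monotone up to $o(1)$.

(c) On a free stage of $x_i$, choose $\Theta=y_i/\dot x_i$ at one of its first zeros. By (b), we have $y_i=\Theta\dot x_i+o(1)$ uniformly on the rest of the stage. We call $\Theta$ the \emph{phase variation} of this stage.

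\medskip
4. \emph{Transfer of the phase variation.} Suppose that the sender $x_j$ has phase variation $\Theta=O(1)$, and that $y_i=O(1)$ up to time $t_i-1$. Use this $\Theta$ in \eqref{zeta}. The forcing of the receiver is $o(1)$ while it hears the free train, except near $t=D$ when $i=2$. By (a), (b) and Lemmas~\ref{lock1} and~\ref{lock2}, the function $\zeta_i$ is $O(1)$ in the windows and decays exponentially outside them. So $\zeta_i\approx0$ when the last input spike is about to arrive.

Let $s$ be the phase of $x_j^*$ when the master switches it off. At that moment $A_j$ decreases from $a_j$ to $-\gamma_j$. By \eqref{zeta},
$$
\zeta_j(t)=\Theta\,(a_j-A_j(t))+o(1)
$$
until shortly after the last zero of $x_j^*$. Indeed, at all earlier zeros $\zeta_j=o(1)$, so the delayed term has no effect. The receiver therefore gets a single impulse $\Theta\omega/2$, concentrated at the end of the last input spike. Here
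$$
\omega=\int k_j\,(a_j-A_j)\,dt ,
$$
and the integral is taken over a small neighborhood of the last zero. \emph{The integrand is nonnegative}, and $\omega\le C$ by \eqref{k}. Up to $o(1)$, the following more precise statements hold.
\begin{itemize}
\item If $p_j<s<T_j$, the last zero precedes the switch, and $\omega=0$.
\item If $0<s<p_j$, then near the last zero $A_j=-\gamma_j$ and $\gamma_j\le-\dot x_j\le1+\gamma_j$. Since $\int k_j|\dot x_j|=1$, we get $\omega\ge\kappa_j$. If also $W_j(s)>h_j$, then $-\dot x_j=1+\gamma_j$ and $\omega=\kappa_j$.
\item If $s=p_j$, then $-\dot x_j=1-A_j$. Since $(a_j-A_j)/(1-A_j)\le\kappa_j$, we get $\omega\le\kappa_j$.
\end{itemize}
At the tangency $s=0$ we use only $0\le\omega\le C$.

Let $\tilde l_i=l_i+O(e^{-cL})$ be the time after which $x_i^*$ would begin its spike if the last input spike were complete. If $W_j(s)<\tilde l_i$, the impulse arrives in a gap. At the next zero, $\dot x_i=a_i+o(1)$. By (c), the phase variation of the new free stage is
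$$
\Theta'\approx\Theta\Big(1+\frac\omega{2a_i}\Big).
$$
If $W_j(s)\ge\tilde l_i$, we look instead at the end of the receiver's spike. There $\dot x_i=a_i-1+o(1)$ and $\zeta_i\approx\Theta(\omega/2-\omega')$. The term $\omega'$ comes from the delayed action of the beginning of that spike, and it is negligible unless $W_j(s)=\tilde l_i$. In that case it is the integral of $k_i$ against the part of the impulse already delivered, so $0\le\omega'\le C$. Thus
$$
\Theta'\approx\Theta\Big(1-\frac{\omega/2-\omega'}{1-a_i}\Big).
$$
By \eqref{lat}, in this second case $W_j(s)>h_j$, and hence $\omega\le\kappa_j+o(1)$. In all cases we have proved that
\begin{equation}\label{transfer}
\Theta'\approx\Lambda^{(i)}\Theta,\qquad\min_{|s'-s|\le Ce^{-cL}}\Lambda_i(s')-o(1)\le\Lambda^{(i)}\le C .
\end{equation}

\medskip
5. \emph{Variations of $\theta$ and $\varphi$.} Take a variation of $\theta$ equal to $\Theta_0$, with $|\Theta_0|\le1$, and a variation of $\varphi$ of norm at most $1$. The initial free stage of $x_2$ then has phase variation $\Theta_0+o(1)$. Put $M_i(t)=\int_{-1}^tk_iy_i\,ds$. By \eqref{var},
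\begin{equation}\label{cons}
y_i(t)+M_i(t-h_i)-\tfrac12M_j(t-\tau_i)=\mathrm{const}\qquad(t\ge-1).
\end{equation}
This is where we use that each slave acts through a single profile.

On the initial free stage, $M_2=\Theta_0\sigma_2(\lambda x_2)+O(1)=O(1)$. By (a), this bound persists up to $t_2-1$. So $y_1=O(1)$ up to $t_1-1$, and then up to $3D/2$ by Step~4. By \eqref{cons}, $M_1=O(1)$ over the whole period. Hence $y_2=O(1)$ up to $t_2-1$, and then over the whole period by Step~4. By \eqref{cons}, the same is true of $M_2$ and $y_1$.

Applying \eqref{transfer} twice, we find that the new free stage of $x_2$ has phase variation $\Theta_2\approx\Lambda^{(1)}\Lambda^{(2)}\Theta_0$. By (c) and Step~1, the variation of $\theta'$ is $\Theta_2+o(1)$, and that of $\psi'$ is $o(1)$. The functions $\Lambda_i$ are lower semicontinuous, and $\tilde\Lambda<\Lambda$ is continuous. So for large $L$ we obtain
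$$
\partial_\theta\theta'>\tilde\Lambda(\theta),\qquad\|\partial_\theta\varphi'\|\le C,\qquad\partial_\varphi\theta'\approx0 .
$$

Now let $\Theta_0=0$ and put $y^0=y_1(-1)$. By Step~4, we have $y_1\approx0$ on $[\tau_1,3D/2]$ and $y_2\approx0$ on $[D,2D-1]$. Identity \eqref{cons} for $i=1$ gives $M_1\approx y^0$ from time $\tau_1$ on. For $i=2$ it then gives $M_2\approx y^0/2$ from time $D$ on. Using it again for $i=1$, we find $y_1\approx y^0/4$ on $[2D-1-\tau_2,2D-1]$. Thus $\|\partial_\varphi\varphi'\|\le1/3$ for large $L$.

\medskip
6. \emph{Variations of $\psi$.} A variation of $\psi$ of supremum norm $1$ changes $\theta'$ and $\varphi'$ by at most $C(L)$. By (c), it changes $\psi'$ by $o(1)$. Choose $N$ so large that $C(L)/N<\min\{\delta/2,1/4\}$. Since $N\cdot o(1)=o(1)$, all the stated estimates follow.
\end{proof}

\subsection{Construction of the attractor}\label{s:end}

We need a version of the annulus principle, which is known in several forms \cite{TS,ann}. We include a proof of the version used here.

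\begin{lemma}\label{annulus}
Let $\mathcal B$ be a compact convex subset of a Banach space, and let $X=(\R/\Z)\times\mathcal B$. Let $F=(f,g):X\to X$ be $C^1$ near $X$, injective on $F(X)$, and of degree $m\ge2$ in the angle $\theta$. Suppose that on $X$
$$
f_\theta\ge\varrho>1,\quad\|f_z\|\le\delta,\quad\|g_\theta\|\le C,\quad\|g_z\|\le\tfrac12,\quad2C\delta<\min\{\varrho-1,\tfrac12\}.
$$
Then $A=\bigcap_nF^n(X)$ uniformly attracts $X$ and has properties {\rm(ii)} and {\rm(iii)}.
\end{lemma}

\begin{proof}
By compactness, $A$ attracts $X$ uniformly and $F|_A$ is a homeomorphism of $A$. Lift $F$ to $\R\times\mathcal B$ and put $\phi=\lim m^{-n}\theta\circ F^n$. The limit is uniform, and $\phi-\theta$ is bounded. Moreover, $\phi\circ F=m\phi$ and $\phi(\theta+1,z)=\phi(\theta,z)+1$. So $\xi\mapsto(\phi(F^{-n}\xi))_{n\ge0}$ is a continuous semiconjugacy from $A$ to $\Sigma_m$. Since $\phi:X\to\R/\Z$ is onto, every finite segment of a sequence in $\Sigma_m$ is realized by an orbit segment. By compactness, the semiconjugacy is onto.

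Suppose that two points have the same image. For every $n\in\Z$, lift their $n$th iterates so that the lifted values of $\phi$ coincide. The differences $(\Delta\theta_n,\Delta z_n)$ are bounded. By the mean value theorem,
$$
|\Delta\theta_{n+1}|\ge\varrho|\Delta\theta_n|-\delta\|\Delta z_n\|,\qquad\|\Delta z_{n+1}\|\le C|\Delta\theta_n|+\tfrac12\|\Delta z_n\|.
$$
Taking suprema gives $(\varrho-1)\sup|\Delta\theta_n|\le\delta\sup\|\Delta z_n\|\le2C\delta\sup|\Delta\theta_n|$. So the points coincide, and (ii) holds.

We seek $E^u$ as the span of $(1,e)$ and $E^s$ as the set of vectors $(lv,v)$. Invariance means
$$
e\circ F=\frac{g_\theta+g_ze}{f_\theta+f_ze},\qquad l=\frac{(l\circ F)g_z-f_z}{f_\theta-(l\circ F)g_\theta}.
$$
These formulas define contractions on the continuous fields over $A$ with $\|e\|\le2C$ and $\|l\|\le2\delta$. In both cases the Lipschitz constant is at most $(\frac12+2C\delta)/(\varrho-2C\delta)<1$. The resulting spaces are complementary, since $|le|<1$. The angle component on $E^u$ is expanded by at least $\varrho-2C\delta>1$. The $z$ component on $E^s$ is contracted by a factor at most $\frac12+2C\delta<1$. This proves (iii).
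\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
First, $\Pi$ is injective. Suppose that two solutions have the same state at time $t$. On $[t-1,t]$, the equation for $x_i$ determines $\sigma_j(\lambda x_j(\cdot-\tau_i))$, and $\sigma_j$ is strictly increasing. So the solutions also have the same state at time $t-1$, and the argument can be repeated. Since $\iota$ is injective on the range of $\jmath$, the map $F$ is injective on its image.

Replace $\theta$ by the normalized coordinate $\int_0^\theta w$, with $w$ from Lemma~\ref{expand}. This multiplies $\partial_\theta\theta'$ by $w(\theta')/w(\theta)$, and it changes the mixed derivatives by bounded factors. For small $\delta$, Lemma~\ref{expand} and Theorem~\ref{est} give the assumptions of Lemma~\ref{annulus}, with a slightly smaller $\varrho>1$. The degree is that of $\Psi$, which is $m$.

Put $\mathcal A=\iota(A)$. The map $\jmath$ conjugates $\Pi|_{\mathcal A}$ to $F|_A$. The operator $D\jmath$ is bounded below, and its range contains $E^u$. Pulling the splitting back by $D\jmath$ therefore gives (iii) for $\Pi$.

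The map $\Pi$ is continuous from $\mathcal E$ to the $C^1$ topology, and the inclusion in Theorem~\ref{est} is strict. Hence $\jmath\circ\Pi$ sends a neighborhood of $\mathcal A$ into $\mathbb T\times\mathcal B$. This gives (i). The bounds on $v_1$ and $v_2$ follow from Steps~2 and~3 of the proof of Lemma~\ref{period} and the uniform convergence to the relay solution.
\end{proof}

\section{Proof of Theorem \ref{single}}

The idea that monotone delayed feedback confines recurrent dynamics to a plane is due to Mallet-Paret and Sell \cite{MPS}, and to Tere\v s\v c\'ak \cite{Ter} in the periodic case. For a hyperbolic solenoid there is a short direct argument.

\begin{proof}[Proof of Theorem~\ref{single}]
We work with $\ln v$ in $C[-h,0]$. The difference $z$ of two solutions satisfies $\dot z=-b(t)z(t-h)$ with a continuous $b>0$. If $z$ has no zeros on the initial interval, its later zeros are more than $h$ apart, because $z$ is strictly monotone for a time $h$ after each of them. So $z$ has the following property, which is preserved under pointwise limits:
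\begin{itemize}
\item[$(*)$] no interval of length $h$ contains three points at which $z$ takes nonzero values of alternating signs.
\end{itemize}

Suppose that $\mathcal A$ is a Smale--Williams attractor. It contains a fixed point $\varphi_*$ whose unstable set is dense in $\mathcal A$. Positive functions form an open set, so one of them, $e$, does not lie in $E^s(\varphi_*)$. We use the inclination lemma \cite{HL}: the iterates of a curve that crosses the local stable manifold of $\varphi_*$ transversally approach every point of its one-dimensional unstable manifold. Apply it to the segment $\varphi_*+se$, $|s|\le1$. The difference of any two distinct points of this segment has no zeros. By density and invariance, $(*)$ holds on the whole real line for the difference of any two solutions in $\mathcal A$.

Suppose that two distinct points of $\mathcal A$ give $z(0)=z(-h)=0$. Then $z\not\equiv0$ on $[-2h,-h]$, and $\int_{-2h}^{-h}b(t+h)z(t)\,dt=0$. Changing the sign of $z$ if necessary, we find $-2h<t_1<t_2<-h$ with $z(t_1)>0>z(t_2)$. There are $t'\in(t_1,t_2)$ and $t''\in(t_2,-h)$ with $\dot z(t')<0<\dot z(t'')$. At the points $t'-h<t''-h<t_1$, the function $z$ then has signs $+,-,+$. This contradicts $(*)$.

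Thus $\varphi\mapsto(\varphi(0),\varphi(-h))$ embeds $\mathcal A$ in the plane. By Alexander duality, the first \v Cech cohomology group of a planar compact set is free. For $\Sigma_m$ this group is $\Z[1/m]$, which is not free.
\end{proof}

\section{Conclusion}

We have proved that a master and two alternately fading slaves, all generalized Hutchinson neurons with monotone nonlinearities, have a Smale--Williams attractor of any prescribed degree. This holds on an open set of coefficients and delays, for all large $\lambda$. With one slave and monotone feedback such an attractor is impossible.

The result has restrictions. The delays $L,\tau_1,\tau_2$ are long compared with $h_1,h_2$, and we give no numerical bounds for $\mu$, $L$ or $\lambda_0$. We do not claim that the attractor is global. Each slave must act through one profile. This last assumption is used in \eqref{cons} to contract the depth of the faded state uniformly in $\lambda$, and we do not know whether it can be dropped.

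Two questions remain open. One is whether two mutually coupled Hutchinson neurons can have a solenoid without a master. The other is whether the single slave \eqref{one} with monotone feedback can have a hyperbolic attractor of Plykin type, which is planar and is therefore not excluded by the proof of Theorem~\ref{single}.

\end{document}
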